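# A Self-Scaling Zeroth-Order Method for Nonsmooth Nonconvex Stochastic Optimization in an Unknown Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)=\mathbb E[\tilde f(x,\xi)]$ over a closed convex set $\mathcal X\subseteq\mathbb R^n$ with nonempty interior, using sampled function values. The integrand may be nonsmooth and nonconvex. It is $L_0$-Lipschitz in a norm that is *not known to the method* and that lies between $1$ and $\kappa$ times the Euclidean norm. We seek an $(\eta,\epsilon)$-Goldstein stationary point in that norm. Existing guarantees yield complexities polynomial in $\kappa$.

(I) Suppose that the initial gap is at most $\Delta$, that the noise in differences of function values on $\mathcal X$ is at most $M$, and that a sample may be evaluated repeatedly. We give a variable-metric scheme that attains expected residual $\epsilon$ with
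$$\tilde{\mathcal O}\Big(n^3L_0^2\,\big(\Delta+n(M+\eta\epsilon)\ln(2\kappa)\big)\,\eta^{-1}\epsilon^{-3}\Big)$$
expected evaluations. The norm need not be ellipsoidal, and deterministic problems have $M=0$.

(II) In sufficiently high dimension, order $\ln\kappa/\ln\ln\kappa$ evaluations are necessary even without noise. Order $\kappa$ evaluations are necessary if the noise bound is dropped.

## 1. Introduction

The problem of interest is
$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\xi)],\tag{1.1}$$
where $\mathcal X$ is closed and convex and $\tilde f(\cdot,\xi)$ is Lipschitz. When $\mathcal X=\mathbb R^n$, a point is $(\eta,\epsilon)$-stationary if some convex combination of Clarke gradients taken within distance $\eta$ has size at most $\epsilon$. The distance, the size and the Lipschitz constant all depend on a choice of norm.

Suppose that the problem is well scaled in an unknown norm $\|\cdot\|$ with $|v|\le\|v\|\le\kappa|v|$, where $|\cdot|$ is the Euclidean norm. The basic example is a well-scaled function composed with an unknown matrix $A$ of condition number $\kappa$, so that $\|v\|=|Av|$. A Euclidean method can be applied with Lipschitz constant $\kappa L_0$ and radius $\eta/\kappa$. Table 1 shows what published bounds give under this reduction.

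**Table 1.** Evaluations sufficient for stationarity in the unknown norm, with $\mathcal X=\mathbb R^n$, $L_0=\Delta=1$ and $\eta,\epsilon\le1$.

| Method | Evaluations |
|---|---|
| VRG-ZO [18] | $\kappa^5n^{3/2}\eta^{-2}\epsilon^{-4}$ |
| VRSQN-ZO [18] | $\kappa^{14}n^5\eta^{-5}\epsilon^{-5}$ |
| Chen, Xu, Luo [5] | $\kappa^3n^{3/2}\eta^{-1}\epsilon^{-3}$ |
| Kornowski, Shamir [13] | $\kappa^3n\,\eta^{-1}\epsilon^{-3}$ |
| **This work** ($M\le1$, reusable samples) | $\tilde{\mathcal O}(\ln(2\kappa)\,n^4\eta^{-1}\epsilon^{-3})$ |
| **This work** (no noise) | $\tilde{\mathcal O}(n^3\eta^{-1}\epsilon^{-3}+\ln(2\kappa)\,n^4\epsilon^{-2})$ |

*(a) Nonsmooth nonconvex stochastic optimization.* Finite-time guarantees for Goldstein's notion [9] began with Zhang et al. [21]. Cutkosky et al. [7] obtained the stochastic first-order rate $\eta^{-1}\epsilon^{-3}$. Zeroth-order schemes [17, 5, 13] reach the same rate with a dimension factor that is now linear in $n$. Constraints and composite terms are treated in [18, 3, 16]. These results measure stationarity in a norm given in advance. When that norm is Euclidean, polynomial dependence on the Lipschitz constant cannot be avoided, as noted in [20].

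*(b) Variable-metric methods.* In convex optimization, space dilation and the ellipsoid method [19] reduce the cost of bad scaling to a logarithm. For (1.1), Marrinan, Shanbhag and Yousefian [18] proposed a zeroth-order stochastic quasi-Newton scheme. They name self-scaling and tolerance of ill-conditioning as its main benefits, and remark that their complexity bounds do not make these benefits evident.

*(c) Sampling methods.* Our iteration is a clipped form of the proximal sampler [15], which Gopi, Lee and Liu [10] implemented with noisy function values. A first-order stationarity theory for sampling from smooth non-log-concave densities was developed in [1]. Vector fields of controlled divergence were used in [22] to bound hitting times of Langevin dynamics.

*Motivation.* The remark in [18] raises the question of whether any method is provably self-scaling on general Lipschitz problems. Learning a metric does not settle it. A function is Lipschitz in many norms, so the intended norm cannot be identified from the function. Moreover, stationarity in one of these norms does not imply stationarity in another (Example 2.2). One output must therefore serve every norm that is consistent with the function.

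> **Goal.** *Compute Goldstein stationary points in an unknown norm, from function values, at a cost that is logarithmic in the conditioning.*

*Outline and contributions.* Section 2 defines the residual and constructs the vector field used in the analysis. Sections 3 and 4 contain the following results.

**(A) A self-scaling scheme.** Under bounded noise and with reusable samples, `SS-ZO` attains the bound in the abstract (Theorem 3.6). Its iterates are feasible, and the bound does not depend on the shape of $\mathcal X$. We know of no earlier bound for this task that is polynomial in $n$, $1/\eta$, $1/\epsilon$ and $\ln\kappa$, even without noise or constraints.

**(B) All norms at the Euclidean rate.** If the integrand is $L_0$-Lipschitz in the Euclidean norm, a fixed-metric variant matches the rate of [13] up to logarithms when $\Delta\ge\eta\epsilon$. Its guarantee holds in each norm that dominates the Euclidean one (Theorem 3.7).

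**(C) Lower bounds.** In dimension of order $\ln\ln\kappa$, the logarithm in (A) is necessary up to powers of $\ln\ln\kappa$. Without the noise bound, order $\kappa$ evaluations are necessary in dimension of order $\ln\kappa$ (Theorem 4.1).

**Notation.** The dual of $\|\cdot\|$ is $\|\cdot\|_*$. For $B\succ0$, we write $\langle u,v\rangle_B=u^\top Bv$ and $|v|_B^2=\langle v,v\rangle_B$. The Clarke subdifferential is $\partial f$, the normal cone is $\mathcal N_{\mathcal X}$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. The symbol $\tilde{\mathcal O}(H)$ hides powers of $\ln H$.

## 2. Stationarity and descent fields

In this section, $\|\cdot\|$ is any norm, $f$ is $L_0$-Lipschitz on $\mathbb R^n$ in that norm, and $\mathcal X$ is closed and convex with nonempty interior.

**Definition 2.1 (The residual).** Let $\partial_\eta f(x)\triangleq\operatorname{conv}\bigcup_{\|x'-x\|\le\eta}\partial f(x')$. For $x\in\mathcal X$, let
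$$G_\eta(x)\triangleq\frac1\eta\ \min_{g\in\partial_\eta f(x)}\ \max\{-\langle g,v\rangle:\ x+v\in\mathcal X,\ \|v\|\le\eta\}.$$

We have $0\le G_\eta\le L_0$. If $\mathcal X=\mathbb R^n$, then $G_\eta(x)=\min\{\|g\|_*:g\in\partial_\eta f(x)\}$, the usual Goldstein measure. In general, $G_\eta(x)=0$ exactly when $0\in\partial_\eta f(x)+\mathcal N_{\mathcal X}(x)$. In the Euclidean norm, this is the $\eta$-Clarke stationarity of [18].

**Example 2.2.** Let $0<r\le\eta/2$ and $f(x_1,x_2)=x_1-2\operatorname{median}\{-\varrho,x_1,\varrho\}$, where $\varrho=(|x_2|-r)_+$. This function is $\sqrt5$-Lipschitz in the Euclidean norm. Its gradients at $(0,0)$ and $(0,2r)$ are $(1,0)$ and $(-1,0)$. The Euclidean residual at the origin therefore vanishes, already at radius $2r$.

The function is also $\sqrt5$-Lipschitz in the norm $(v_1^2+(2\eta/r)^2v_2^2)^{1/2}$. On the $\eta$-ball of this norm $f=x_1$, so $G_\eta(0)=1$. $\square$

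**Lemma 2.3 (Integration by parts).** Let $z$ have density proportional to $e^{-W}$ on $\mathcal X$. Suppose that $W$ and the vector field $V$ are locally Lipschitz, that $e^{-W}$ decays exponentially, and that $V$ and $\nabla W$ grow at most linearly on $\mathcal X$. If $x+V(x)\in\mathcal X$ for all $x\in\mathcal X$ and $\operatorname{div}V\ge-C$ a.e. on $\mathcal X$, then $\mathbb E\langle\nabla W(z),V(z)\rangle\ge-C$.

*Proof.* Let $\chi\ge0$ be a smooth cutoff. The outward flux of $\chi Ve^{-W}$ through the boundary of $\mathcal X$ is nonpositive. The divergence theorem gives
$$\int_{\mathcal X}\big[\chi\,(-C-\langle\nabla W,V\rangle)+\langle\nabla\chi,V\rangle\big]e^{-W}\le0.$$
Let $\chi\uparrow1$ with $\nabla\chi\to0$ uniformly. $\square$

The next result refines the pseudo-gradient fields of nonsmooth critical point theory [4]. The important feature is (iii), in which the bound depends on neither the norm, the set, nor the function.

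**Proposition 2.4 (A descent field with bounded compression).** For $\eta>0$ and $0<\iota\le L_0$, there is a locally Lipschitz field $V$ with the following properties on $\mathcal X$.

(i) $x+V(x)\in\mathcal X$ and $\|V(x)\|\le2\eta$.

(ii) $\langle\nabla f(x),V(x)\rangle\le-\eta\,(G_\eta(x)-\iota)$ wherever $f$ is differentiable.

(iii) $\operatorname{div}V\ge-9n$ almost everywhere.

*Proof.* For $c\in\mathbb R^n$, define
$$\varphi_c(v)=\max_{g\in\partial_{\eta/2}f(c)}\langle g,v\rangle+2L_0(\|v\|-\eta)_+.$$
This function is upper semicontinuous in $c$, and convex and $3L_0$-Lipschitz in $v$. It satisfies $L_0\|v\|-2L_0\eta\le\varphi_c(v)\le3L_0\|v\|$.

Put $\beta=n/(\iota\eta)$. Given $x$, let $u$ have density proportional to $e^{-\beta\varphi_c(u-x)}$ on $\mathcal X$, and set $V_c(x)=\mathbb E[u]-x$. The bounds on $\varphi_c$ justify differentiation under the integral. They also show that $V_c$ and its derivative are locally bounded, uniformly in $c$. If $u'$ is an independent copy of $u$, monotonicity of $\nabla\varphi_c$ gives
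$$\operatorname{div}V_c(x)=-n+\tfrac\beta2\,\mathbb E\big\langle u-u',\nabla\varphi_c(u-x)-\nabla\varphi_c(u'-x)\big\rangle\ge-n.\tag{2.1}$$

Now let $x\in\mathcal X$, and let $u^*$ minimize $\varphi_c(\cdot-x)$ on $\mathcal X$. Lemma 2.3, applied to the field $u^*-u$, gives $\beta\,\mathbb E\langle\nabla\varphi_c(u-x),u-u^*\rangle\le n$. By Jensen's inequality and convexity,
$$\varphi_c(V_c(x))\le\mathbb E\varphi_c(u-x)\le\min_{v\in\mathcal X-x}\varphi_c(v)+\iota\eta.\tag{2.2}$$
If $\|V_c(x)\|>\eta$, shortening $V_c(x)$ to length $\eta$ keeps it in $\mathcal X-x$ and lowers $\varphi_c$ by at least $L_0(\|V_c(x)\|-\eta)$. Hence (2.2) implies $\|V_c(x)\|\le2\eta$.

If $\|x-c\|\le\eta/2$ and $f$ is differentiable at $x$, then $\nabla f(x)\in\partial_{\eta/2}f(c)\subseteq\partial_\eta f(x)$. By (2.2) and the minimax theorem,
$$\langle\nabla f(x),V_c(x)\rangle\le\varphi_c(V_c(x))\le-\eta G_\eta(x)+\iota\eta.$$

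Finally, let $\rho$ be the probability density proportional to $(\eta/2-\|v\|)_+$, and put
$$V(x)=\int\rho(x-c)V_c(x)\,dc.$$
Averaging preserves (i) and (ii). The mean of $\eta/2-\|v\|$ over the ball of radius $\eta/2$ is $\eta/(2n+2)$, so $\int\|\nabla\rho\|_*=2(n+1)/\eta$. With (2.1), this gives
$$\operatorname{div}V\ge-n-2\eta\int\|\nabla\rho\|_*=-5n-4\ge-9n.\qquad\square$$

The field $V$ depends on the unknown norm. It appears only in the analysis.

## 3. A self-scaling zeroth-order method

### 3.1. Preliminaries

Call a norm **admissible** if $\|v\|\ge|v|$ for all $v$ and $\tilde f(\cdot,\xi)$ is almost surely $L_0$-Lipschitz on $\mathbb R^n$ in that norm. The first condition is a normalization of units.

**Assumption 3.1 (Problem properties).**

(i) $\mathcal X$ is closed and convex with nonempty interior, $f$ is finite, $x_0\in\mathcal X$, and $f(x_0)-\inf_{\mathcal X}f\le\Delta$.

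(ii) The norm $\kappa|\cdot|$ is admissible, where $\kappa\ge1$.

(iii) Almost surely, $|\tilde f(x,\xi)-\tilde f(x',\xi)-f(x)+f(x')|\le M$ for all $x,x'\in\mathcal X$.

Part (ii) holds whenever some admissible norm is at most $\kappa|\cdot|$. Part (iii) holds with $M=0$ for deterministic problems and with $M=2$ for losses in $[0,1]$. It also holds with $M=2L_0\operatorname{diam}\mathcal X$, where the diameter is taken in any admissible norm.

The method may draw independent samples $\xi$ and evaluate each of them at several points. We count evaluations of $\tilde f$. Projecting onto $\mathcal X$ and sampling a Gaussian conditioned on $\mathcal X$ require no evaluations, and we assume that both are done exactly. Both are immediate when $\mathcal X=\mathbb R^n$.

### 3.2. Algorithm description

Given $\eta$, $\epsilon$ and an integer $N\ge3$, set
$$T=\frac{\eta\epsilon}{18n},\qquad D=\sqrt{10n+4\ln N},\qquad \ell=\frac TD,\qquad R=\frac{4\sqrt n\,L_0}{\ell}.$$
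The scheme is a random walk at temperature $T$ in a metric $B_k$. When a step changes a sampled value by more than $T$, the step is discarded and the metric is revised.

> **Algorithm 1** (`SS-ZO`). Set $B_0=R^2I$. For $k=0,\dots,N-1$:
>
> 1. Draw $y_k\sim\mathsf N(x_k,B_k^{-1})$. Let $p_k$ be its projection onto $\mathcal X$ in $|\cdot|_{B_k}$.
> 2. Repeat the following until acceptance, and call the accepted point $z_k$. Draw $z\sim\mathsf N(y_k,B_k^{-1})$ conditioned on $\mathcal X$, a count $\nu\sim\mathrm{Poisson}(2)$, and fresh samples $\xi_1,\dots,\xi_\nu$. Accept with probability
> $$\prod_{j=1}^{\nu}\frac12\Big(1-\operatorname{clip}\frac{\tilde f(z,\xi_j)-\tilde f(p_k,\xi_j)}T\Big).$$
> 3. Draw a fresh $\xi$. Raise an *alarm* if $|\tilde f(b,\xi)-\tilde f(p_k,\xi)|>T$ for some $b\in\{x_k,z_k\}$.
> 4. Without an alarm, set $x_{k+1}=z_k$ and $B_{k+1}=B_k$. With an alarm, set $x_{k+1}=x_k$ and $B_{k+1}=\texttt{RESCALE}(B_k,\tilde f(\cdot,\xi),p_k,b)$.
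>
> Return $\hat z=z_k$, where $k$ is uniform on $\{0,\dots,N-1\}$.

Let $\mathcal F_k$ denote the history before iteration $k$, and define
$$U_k(z)=\mathbb E_\xi\operatorname{clip}\frac{\tilde f(z,\xi)-\tilde f(p_k,\xi)}T,\qquad q_k(z)=\mathbb P_\xi\big[|\tilde f(z,\xi)-\tilde f(p_k,\xi)|>T\big].$$
For fixed $B_k$, these functions depend only on $y_k$. Let $\bar q_k$ be the probability of an alarm given $(\mathcal F_k,y_k,z_k)$. Then $\bar q_k\ge\max\{q_k(x_k),q_k(z_k)\}$.

**Lemma 3.2 (Properties of one iteration).** Let Assumption 3.1 hold.

(i) Step 2 uses at most $4e^2$ evaluations in expectation. Given $(\mathcal F_k,y_k)$, the point $z_k$ has density
$$\pi(z\mid y_k)\propto\exp\big(-\tfrac12|z-y_k|_{B_k}^2-U_k(z)\big),\qquad z\in\mathcal X.$$

(ii) Given $\mathcal F_k$, we have $\mathbb E|z_k-x_k|_{B_k}^2\le22n$ and $\mathbb P[\max\{|x_k-p_k|_{B_k},|z_k-p_k|_{B_k}\}>D]\le1/N$.

(iii) For every admissible norm, $\|T\nabla U_k(z)-\nabla f(z)\|_*\le L_0q_k(z)$ for almost every $z$.

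(iv) $T\big(U_k(x_k)-U_k(z_k)\big)\le(1-\bar q_k)\big(f(x_k)-f(z_k)\big)+(4M+2T)\bar q_k$.

*Proof.* (i) Step 2 uses the Poisson estimator [2]. The Poisson generating function shows that $z$ is accepted with probability $e^{-1-U_k(z)}\ge e^{-2}$. A trial uses four evaluations on average, and Wald's identity gives the count.

(ii) Choose coordinates in which $B_k=I$. The proposal $u=z-p_k$ has density proportional to $\exp(-|u|^2/2-\langle p_k-y_k,u\rangle)$ on $\mathcal X-p_k$. This set is convex and contains $0$, and the inner product is nonnegative on it. Substituting $u=\sqrt2u'$ gives
$$\mathbb Ee^{|u|^2/4}\le2^{n/2}.\tag{3.1}$$
Since $|U_k|\le1$, we obtain $\mathbb Ee^{|z_k-p_k|^2/4}\le e^22^{n/2}$. Jensen's inequality then gives $\mathbb E|z_k-p_k|^2\le10n$. Also $|x_k-p_k|\le|x_k-y_k|$, and $y_k-x_k$ is standard Gaussian. The moment bound follows. By Markov's inequality, the tail probability is at most $(1+e^2)2^{n/2}e^{-D^2/4}\le1/N$.

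(iii) Let $\psi(d)=d-T\operatorname{clip}(d/T)$. This function is $1$-Lipschitz and vanishes on $[-T,T]$, and
$$f(z)-f(p_k)-TU_k(z)=\mathbb E_\xi\,\psi\big(\tilde f(z,\xi)-\tilde f(p_k,\xi)\big).\tag{3.2}$$
The integrand is $L_0$-Lipschitz in $z$, and its gradient vanishes almost everywhere on its zero set. The claim follows from Fubini's theorem and dominated convergence.

(iv) Let $z\in\mathcal X$ satisfy $q_k(z)<1$. Assumption 3.1(iii) gives $|f(z)-f(p_k)|\le T+M$, so the sampled difference is almost surely at most $T+2M$ in absolute value. Thus (3.2) is at most $2Mq_k(z)$ in absolute value.

Consequently, when $\bar q_k<1$, the left side of (iv) is at most $f(x_k)-f(z_k)+4M\bar q_k$. It is always at most $2T$. Combine these bounds with weights $1-\bar q_k$ and $\bar q_k$. $\square$

### 3.3. Construction of the metric

For a function $F$, define the slope $s_B(a,b)=|F(b)-F(a)|/|b-a|_B$. A steep segment need not point in a direction that should be rescaled. The routine therefore first turns the segment until random probes no longer make it steeper. Set
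$$\omega=\frac1{128\,n^{3/2}},\qquad\alpha=8n\omega^2=\frac1{2048\,n^2},\qquad m=\lceil16\ln N\rceil.$$

> **Algorithm 2** ($\texttt{RESCALE}(B,F,a,b)$). All calls share a budget of $N$ probes. While $s_B(a,b)\ge\ell$ and at least $m$ probes remain, perform the following *pass*.
>
> 1. Put $d=b-a$. Evaluate $F$ at $m$ independent probes $z\sim\mathsf N\big(\frac{a+b}2,\ \omega^2|d|_B^2B^{-1}\big)$.
> 2. Call $z$ *improving* if $\max\{s_B(a,z),s_B(z,b)\}\ge(1+\alpha)s_B(a,b)$. If some probe is improving, replace $(a,b)$ by the corresponding steeper pair.
> 3. Otherwise, perform the *update*
> $$B\leftarrow\Big(1-\frac1{4n}\Big)\Big(B+\frac{Bdd^\top B}{d^\top Bd}\Big).$$
>
> When the loop ends, return $B$.

The update is a scaled BFGS update with secant pair $(d,2Bd)$. Its analysis uses the determinant argument of space dilation and ellipsoidal rounding [19, 12]. It also uses a quantitative form of Fitzpatrick's observation [8] that a direction of maximal slope forces differentiability.

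Call an update **sound** if, at the start of its pass, a single probe had probability at most $1/8$ of being improving. This notion does not refer to the unknown norm.

**Lemma 3.3 (Sound updates).** Consider a sound update, and let $e=d/|d|_B$, where $B$ is the matrix before the update. For every admissible norm and every $v$,
$$|\langle e,v\rangle_B|\le\frac{R\|v\|+|v|_B}{4\sqrt n}.$$

*Proof.* We may assume $F(b)>F(a)$. Put
$$\hat F(u)=\frac{F\big(\frac{a+b}2+|d|_Bu\big)-\frac12(F(a)+F(b))}{F(b)-F(a)}.$$
Then $\hat F(\pm e/2)=\pm1/2$, and $\hat F$ is $(L_0/\ell)$-Lipschitz in $\|\cdot\|$. A probe corresponds to $u\sim\mathsf N(0,\omega^2B^{-1})$.

Let $E$ be the set of non-improving $u$ with $|u|_B^2\le\alpha$. By soundness and Markov's inequality, $\mathbb P[E]\ge3/4$. For $u\in E$,
$$\tfrac12-(1+\alpha)|e/2-u|_B\le\hat F(u)\le-\tfrac12+(1+\alpha)|e/2+u|_B.$$
On $E$ we also have $|e/2\pm u|_B\le\min\{1,\ \frac12\pm\langle e,u\rangle_B+|u|_B^2\}$. Hence $|\hat F(u)-\langle e,u\rangle_B|\le2\alpha$ on $E$.

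By homogeneity, assume $|v|_B=\omega$. The laws of $u$ and $u+v$ are at total variation distance less than $1/2$. Some $u$ therefore satisfies $u\in E$ and $u+v\in E$. It follows that
$$|\langle e,v\rangle_B|\le(L_0/\ell)\|v\|+4\alpha.$$
This is the claim, since $L_0/\ell=R/(4\sqrt n)$ and $4\alpha=\omega/(4\sqrt n)$. $\square$

Call iteration $k$ **clean** if all updates in earlier iterations were sound. This event belongs to $\mathcal F_k$.

**Proposition 3.4 (Bounds on the metric).** Let Assumption 3.1 hold, and let $N\ge m(2^{14}n^3\ln\kappa+1)$.

(i) With probability at least $1-1/N$, all iterations are clean.

(ii) At a clean iteration, $|v|_{B_k}\le R\|v\|$ for every admissible norm and every $v$.

(iii) The expected number $\mathcal A$ of alarms at clean iterations is at most $5n\ln\kappa+2$.

*Proof.* (i) There are at most $N$ passes. Each produces an unsound update with probability at most $(7/8)^m\le N^{-2}$.

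(ii) The bound holds for $B_0$. If it holds before a sound update, Lemma 3.3 shows that afterwards
$$|v|_B^2\le\Big(1-\frac1{4n}\Big)\Big(1+\frac1{4n}\Big)R^2\|v\|^2\le R^2\|v\|^2.$$

(iii) Consider the run before its first unsound update. Applying the argument for (ii) to the norm $\kappa|\cdot|$ gives $B\preceq\kappa^2R^2I$. Each update multiplies $\det B$ by $2(1-\frac1{4n})^n\ge3/2$. The number $n_{\rm up}$ of updates is therefore at most $5n\ln\kappa$.

We next check that the probe budget does not run out in this period. The bound on $n_{\rm up}$ gives $B\succeq(3/4)^{5\ln\kappa}R^2I\succeq\kappa^{-2}R^2I$. Every slope is thus at most $\kappa^2L_0/R\le\kappa^2\ell$.

An improving pass multiplies the current slope by at least $1+\alpha$, and an update divides it by at most $\sqrt2$. Every call that enters the loop starts with slope at least $\ell$. As long as the budget lasts, every completed call ends with slope below $\ell$. So at any moment the total number $n_{\rm imp}$ of improving passes satisfies
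$$(1+\alpha)^{n_{\rm imp}}\,2^{-n_{\rm up}/2}\le\kappa^2.$$
Since $\ln(1+\alpha)\ge\alpha/2$, we get $n_{\rm imp}+n_{\rm up}\le2^{14}n^3\ln\kappa$. At least $m$ probes therefore remain throughout this period.

An alarm at a clean iteration whose pair has $B_k$-length at most $D$ has slope greater than $\ell$, so it causes an update. There are at most $5n\ln\kappa+1$ such alarms, allowing one for the first unsound update. By Lemma 3.2(ii), the expected number of other alarms is at most one. $\square$

### 3.4. Convergence and rate analysis

Divide the iterations into **epochs**, each ending at an alarm or at iteration $N-1$. The metric is constant within an epoch. The next lemma compares an epoch with a perturbed time reversal of itself, as in the fluctuation identities of statistical physics [6].

**Lemma 3.5 (Time reversal).** Suppose an epoch starts at iteration $s$ with metric $B$, and let $t$ be its last iteration. For every bounded Borel field $w$ on $\mathcal X$,
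$$\mathbb E\Big[\sum_{k=s}^t\Big(\langle w(z_k),z_k-y_k\rangle_B-\tfrac12|w(z_k)|_B^2+U_k(z_k)-U_k(x_k)\Big)\,\Big|\,\mathcal F_s\Big]\le2n\ln N+13n.$$

*Proof.* Condition on $\mathcal F_s$ and choose coordinates in which $B=I$. Let $\gamma$ be the standard Gaussian density, and let $\Sigma$ denote the sum in the statement. For $\sigma\ge1$, put $Z_\sigma=\int_{\mathcal X}e^{-|z-x_s|^2/(2\sigma^2)}dz$. Convexity of $\mathcal X$ gives $Z_\sigma\le\sigma^nZ_1$. Let $r(z)=Z_N^{-1}e^{-|z-x_s|^2/(2N^2)}$, a probability density on $\mathcal X$.

Within the epoch, $x_k=z_{k-1}$ for $k>s$. The density of $(t,y_s,z_s,\dots,y_t,z_t)$ is at most
$$P=\prod_{k=s}^t\gamma(y_k-x_k)\,\pi(z_k\mid y_k),$$
because the omitted factors are probabilities of the outcomes of Step 3. Define
$$Q=\frac{r(z_t)}N\prod_{k=s}^t\gamma\big(y_k-z_k+w(z_k)\big)\prod_{k=s+1}^t\pi(z_{k-1}\mid y_k).$$
Integrate in the order $y_s,z_s,\dots,y_t,z_t$ and then sum over $t$. This shows that $Q$ has total mass at most one. Hence $\mathbb E[Q/P]\le1$, and so $\mathbb E\ln(Q/P)\le0$.

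By Lemma 3.2(i),
$$\frac{\gamma(y_k-z_k)\,\pi(x_k\mid y_k)}{\gamma(y_k-x_k)\,\pi(z_k\mid y_k)}=e^{U_k(z_k)-U_k(x_k)}.$$
It follows that $\ln(Q/P)=\Sigma-\ln N+\ln r(z_t)-\ln\pi(x_s\mid y_s)$. Therefore
$$\mathbb E\Sigma\le\ln N-\mathbb E\ln r(z_t)+\mathbb E\ln\pi(x_s\mid y_s).\tag{3.3}$$

Since $z_t-x_s=\sum_{k=s}^t(z_k-x_k)$, Lemma 3.2(ii) gives $\mathbb E|z_t-x_s|^2\le22nN^2$. Thus
$$-\mathbb E\ln r(z_t)\le11n+n\ln N+\ln Z_1.$$
Next, with $\zeta=y_s-x_s$, the bound $|U_s|\le1$ gives
$$\pi(x_s\mid y_s)\le e^2\Big(\int_{\mathcal X}e^{-|z-x_s|^2/2+\langle\zeta,z-x_s\rangle}dz\Big)^{-1}.\tag{3.4}$$
Jensen's inequality and $\mathbb E\zeta=0$ yield $\mathbb E\ln\pi(x_s\mid y_s)\le2-\ln Z_1$. Substituting into (3.3) proves the claim. $\square$

**Theorem 3.6 (Complexity of `SS-ZO`).** Let Assumption 3.1 hold, and let $\eta>0$ and $0<\epsilon\le L_0$. Suppose that
$$N\ge\frac{2^{16}n^2D^2L_0^2\,\Gamma}{\eta\epsilon^3},\qquad\text{where }\ \Gamma\triangleq\Delta+(5n\ln\kappa+3)(4M+\eta\epsilon\ln N).\tag{3.5}$$

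(i) For every admissible norm, $\mathbb E[G_\eta(\hat z)]\le\epsilon$.

(ii) The expected number of evaluations is at most $34N$. For the least such $N$, this is
$$\tilde{\mathcal O}\left(\frac{n^3L_0^2\big(\Delta+n(M+\eta\epsilon)\ln(2\kappa)\big)}{\eta\epsilon^3}\right).$$

*Proof.* (i) Condition (3.5) implies
$$N\ge10\cdot2^{16}n^3(5n\ln\kappa+3)(L_0/\epsilon)^2\ln N.\tag{3.6}$$
Since $m\le17\ln N$, Proposition 3.4 applies.

Fix an admissible norm, and take $V$ from Proposition 2.4. Apply Lemma 2.3 to $\pi(\cdot\mid y_k)$, and then use Lemma 3.2(iii). Conditionally on $(\mathcal F_k,y_k)$, this gives
$$\begin{aligned}\mathbb E\langle V(z_k),z_k-y_k\rangle_{B_k}&\ge-9n-\mathbb E\langle\nabla U_k(z_k),V(z_k)\rangle\\&\ge\frac\eta T\,\mathbb E\Big[G_\eta(z_k)-\frac\epsilon2-\iota-2L_0\bar q_k\Big],\end{aligned}\tag{3.7}$$
where we used $9nT/\eta=\epsilon/2$.

For $\theta>0$, let $w=(\theta T/\eta)V$. At clean iterations, Proposition 3.4(ii) gives $\frac12|w|_{B_k}^2\le2\theta^2R^2T^2$.

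Given $(\mathcal F_k,y_k,z_k)$, the conditional mean of $f(x_k)-f(x_{k+1})$ is $(1-\bar q_k)(f(x_k)-f(z_k))$. The clean iterations form an initial segment of the run, so Lemma 3.2(iv) telescopes to
$$T\,\mathbb E\sum_{k\text{ clean}}\big(U_k(x_k)-U_k(z_k)\big)\le\Delta+(4M+2T)\mathcal A.\tag{3.8}$$

Updates occur only at the ends of epochs. The clean iterations therefore consist of whole epochs, whose expected number is at most $\mathcal A+1$. Sum Lemma 3.5 over these epochs and insert (3.7) and (3.8). With $S=\mathbb E\sum_{k\text{ clean}}G_\eta(z_k)$, we obtain
$$\begin{aligned}&\theta\Big(S-\big(\tfrac\epsilon2+\iota\big)N-2L_0\mathcal A\Big)-2\theta^2R^2T^2N\\&\qquad\le\frac{\Delta+(4M+2T)\mathcal A}T+(\mathcal A+1)(2n\ln N+13n)\le\frac\Gamma T.\end{aligned}$$
The last step uses Proposition 3.4(iii) and $T(2n\ln N+15n)\le\eta\epsilon\ln N$. Letting $\iota\downarrow0$ and optimizing over $\theta$ gives
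$$\frac SN\le\frac\epsilon2+\frac{2L_0\mathcal A}N+\sqrt{\frac{8R^2T\,\Gamma}N}.\tag{3.9}$$

By Proposition 3.4(i), iterations that are not clean contribute at most $L_0/N$ to $\mathbb E[G_\eta(\hat z)]$. Substituting the values of $R$ and $T$,
$$\mathbb E[G_\eta(\hat z)]\le\frac\epsilon2+\frac{(2\mathcal A+1)L_0}N+48\,nDL_0\sqrt{\frac\Gamma{\eta\epsilon N}}.$$
The second term is at most $\epsilon/4$ by (3.6), and the third is at most $\epsilon/4$ by (3.5).

(ii) Steps 2 and 3 use at most $4e^2+3$ evaluations per iteration in expectation. Algorithm 2 uses at most $N$ evaluations in total. $\square$

When no metric has to be learned, concentration of measure permits longer steps.

**Theorem 3.7 (All norms at the Euclidean rate).** Let Assumption 3.1(i)–(ii) hold with $\kappa=1$, and let $0<\epsilon\le L_0$. Modify Algorithm 1 as follows.

- Fix $B_k=R^2I$ with $R=L_0\sqrt{8\ln N}/T$.
- In each factor of Step 2, replace $p_k$ by an independent copy of the proposal $z$.
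- Omit Step 3 and always set $x_{k+1}=z_k$.

If
$$N\ge2^{15}nL_0^2(\Delta+\eta\epsilon\ln N)\ln N/(\eta\epsilon^3),$$
then $\mathbb E[G_\eta(\hat z)]\le\epsilon$ for every norm with $\|\cdot\|\ge|\cdot|$. The method evaluates each sample twice and uses at most $30N$ evaluations in expectation.

*Proof.* Use coordinates in which $B_k=I$. Then $\tilde f(\cdot,\xi)/T$ is $\lambda$-Lipschitz, with $\lambda^2=1/(8\ln N)$. The proposal law $\mu_k$ is $1$-strongly log-concave. Hence $\int e^{c(F-\int Fd\mu_k)}d\mu_k\le e^{c^2\lambda^2/2}$ for every $\lambda$-Lipschitz $F$ and every real $c$ [14].

Let $d=(\tilde f(z,\xi)-\tilde f(z',\xi))/T$ for independent $z,z'\sim\mu_k$. Step 2 samples from the law proportional to $e^{-\tilde U_k}\mu_k$, where $\tilde U_k(z)=\mathbb E[\operatorname{clip}d\mid z]$. We compare it with the ideal step, which uses
$$U_k(z)=\mathbb E[d\mid z]=\Big(f(z)-\int f\,d\mu_k\Big)\Big/T.$$
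We have $\int e^{-U_k}d\mu_k\ge1$ and $\int e^{-2U_k}d\mu_k\le e$. With $c=4\ln N$, Jensen's inequality gives
$$\int|e^{-U_k}-e^{-\tilde U_k}|\,d\mu_k\le e\,\mathbb E\big[e^{(|d|-1)_+}-1\big]\le\mathbb Ee^{1+c(|d|-1)}\le2e^{1-c+c^2\lambda^2}\le\frac6{N^2}.$$
The actual and ideal runs are therefore within total variation distance $6/N$.

We check that Lemma 3.5 holds for the ideal run, viewed as a single epoch. By (3.1) and the Cauchy–Schwarz inequality, $\mathbb Ee^{|z_k-p_k|^2/8}\le(e\,2^{n/2})^{1/2}$. Hence $\mathbb E|z_k-x_k|^2\le22n$ remains true. In (3.4), the factor $e^2$ becomes $e^{-U_0(x_0)}$, and $\mathbb E[-U_0(x_0)]\le\lambda\sqrt{22n}\le2n$. The bound $2n\ln N+13n$ follows as before.

In the ideal run, $T\nabla U_k=\nabla f$ and the differences $T(U_k(x_k)-U_k(z_k))$ telescope exactly. In the original coordinates, $|v|_{B_k}\le R\|v\|$. So (3.9) holds with $\mathcal A=0$ and $\Gamma=\Delta+\eta\epsilon\ln N$. Therefore
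$$\mathbb E[G_\eta(\hat z)]\le\frac\epsilon2+\sqrt{\frac{1152\,nL_0^2\Gamma\ln N}{\eta\epsilon N}}+\frac{6L_0}N\le\epsilon.$$
The evaluation count follows as in Lemma 3.2(i). $\square$

**Remark 3.8.** In both theorems, the law of $\hat z$ does not depend on the norm in which it is judged. The guarantee holds in expectation for each admissible norm, however ill-conditioned. We do not claim that one realization is stationary in all of them at once.

## 4. Lower bounds

In this section, $\mathcal X=\mathbb R^n$, $x_0=0$, $L_0=6$, $\Delta=2$ and $\eta=1/10$. An algorithm may be randomized and may reuse samples. At each evaluation it may observe $\tilde f(\cdot,\xi)$ together with its Clarke subdifferential. It has no other access to $\xi$.

**Theorem 4.1 (The cost of not knowing the norm).** Let $\kappa$ exceed a sufficiently large absolute constant, and consider an algorithm that makes at most $N\ge1$ evaluations. In each case below, there are an instance satisfying Assumption 3.1(i)–(ii) and an admissible ellipsoidal norm $\|\cdot\|\le\kappa|\cdot|$ for which the output has $G_\eta>1/2$ with probability at least $3/4$.

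(i) $4+\log_2\ln\kappa\le n\le\sqrt\kappa$ and $N\le\ln\kappa/(5\ln\ln\kappa)$. Here the instance is deterministic.

(ii) $n\ge1+8\ln\kappa$ and $N\le\kappa/16$. Here Assumption 3.1(iii) is not imposed.

If the norm were known, a change of variables and [13] would solve these instances with $\mathcal O(n)$ evaluations.

*Proof.* Write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and $K=\kappa/2$. By averaging, it suffices to treat a deterministic algorithm on a random instance.

**(i)** Let $h=K^{-1/2}$. Draw $b$ and $c_j$, $j\in\mathbb Z$, uniformly from the unit ball of $\mathbb R^{n-1}$, and draw $\vartheta$ uniformly from $[0,1]$, all independently. Put
$$\|x\|^2=3|u|^2+K^2(\langle b,u\rangle+t)^2,\qquad\sigma(x)=(\langle b,u\rangle+t)/h+\vartheta.$$
Then $|x|\le\|x\|\le\kappa|x|$. Call $\{x:j\le\sigma(x)<j+1\}$ cell $j$, and call $c_j$ its label.

Let $f(x)=|u-c_j|$ when $j\le\sigma(x)\le j+1-h$. On the rest of the cell, interpolate linearly in $\sigma$ between $|u-c_j|$ and $|u-c_{j+1}|$. These two values differ by at most $2$, so $f$ is $3$-Lipschitz in $\|\cdot\|$. Moreover, $f\ge0$ and $f(0)\le1$.

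Call $x$ *safe* if the fractional part of $\sigma(x)$ lies in $[h,1-2h]$. If $x$ is safe and lies in cell $j$, then $f=|u-c_j|$ on a neighborhood of the $\eta$-ball about $x$.

Count the output as a query, so that there are $N'=N+1$ queries. Consider the simulated run that answers each query in cell $j$ using the function $|u-c_j|$. It coincides with the true run if all of its queries are safe. Generate the labels lazily: a cell first visited at query $i$ receives the $i$th term of an independent uniform sequence.

Condition on that sequence. The queries are then determined by the pattern recording which queries share a cell, and there are at most $(N')^{N'}$ patterns. For a fixed pattern, the queries do not depend on $(b,\vartheta)$, and the following bounds hold.

- Each query is unsafe with probability $3h$.
- Two queries whose $u$-components are at least $1/10$ apart share a cell with probability at most $20\sqrt n\,h$. This is because the one-dimensional marginals of $b$ have density at most $\sqrt n$.

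By a union bound over all patterns, the probability that either event occurs is at most $19(N')^{N'+2}\kappa^{-1/4}$. This is at most $1/8$ for large $\kappa$.

We now remove the conditioning. A new label is independent of the query that receives it, so it lies within $1/2$ of that query's $u$-component with probability at most $2^{-(n-1)}$. The probability that this ever happens is at most $N'2^{-(n-1)}\le1/8$.

Thus, with probability at least $3/4$, the output $(u,t)$ is safe and its label $c$ satisfies $|u-c|\ge2/5$. Let $e=(u-c)/|u-c|$. On the $\eta$-ball, the $u$-component moves by less than $0.06$. Every gradient there has the form $(e',0)$ with $\langle e',e\rangle\ge0.98$. The vector $(e,-\langle b,e\rangle)$ has norm $\sqrt3$, so $G_\eta\ge0.98/\sqrt3>1/2$.

**(ii)** Draw $b$ uniformly from the unit sphere of $\mathbb R^{n-1}$, and let $\xi\sim\mathrm{Bernoulli}(1/K)$. With $v=u-tb$, define
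$$\|x\|^2=3t^2+K^2|v|^2,\qquad\tilde f(x,\xi)=-t+2\big(\langle b,u\rangle-\tfrac12|u|-1\big)_++3K\xi|v|.$$
Again $|x|\le\|x\|\le\kappa|x|$. In the variables $(t,v)$, the integrand has Lipschitz constants $4$ and $3+3K$, so it is $6$-Lipschitz in $\|\cdot\|$.

For $t\ge0$, the middle term is at least $t-3|v|-2$, and the last term has mean $3|v|$. For $t<0$, all three terms are nonnegative. Hence $f\ge-2$, while $f(0)=0$.

Consider the run in which every evaluation is answered using the function $-t$. Its queries and its output do not depend on $b$ or on the samples. For fixed $u$, the spherical cap bound gives $\mathbb P[\langle b,u\rangle>|u|/2]\le e^{-(n-1)/8}\le1/\kappa$. So, with probability at least
$$1-N/K-(N+1)/\kappa\ge3/4,$$
every evaluated sample equals $0$, and every query and the output satisfy $\langle b,u\rangle\le|u|/2$.

On this event the true run coincides with this run, and $f=-t+3|v|$ on a neighborhood of the $\eta$-ball about the output. Every Clarke gradient there has inner product $-1$ with $(b,1)$, a vector of norm $\sqrt3$. Therefore $G_\eta\ge1/\sqrt3>1/2$. $\square$

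## 5. Concluding remarks

With bounded noise and reusable samples, Goldstein stationary points can be computed in an unknown norm at a cost that is logarithmic in its conditioning, up to iterated logarithms. Neither convexity nor smoothness is needed. In sufficiently high dimension, neither the logarithm nor the condition on the noise can simply be removed.

We do not claim that the powers of $n$, $\eta$ and $\epsilon$ in Theorem 3.6 are optimal, and for small $\kappa$ the bound of [13] is better. It remains open whether the metric can be learned with only two evaluations per sample. The constants have not been optimized, and the method has not been tested numerically.

## References

[1] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[2] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 2006.

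[3] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.

[4] K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. *J. Math. Anal. Appl.*, 1981.

[5] L. Chen, J. Xu, and L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. ICML, 2023.

[6] G. E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.

[7] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[8] S. Fitzpatrick. Differentiation of real-valued functions and continuity of metric projections. *Proc. Amer. Math. Soc.*, 1984.

[9] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.

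[10] S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[11] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006. (The bound $n/\beta$ in (2.2) goes back to this paper.)

[12] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 1996.

[13] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *J. Mach. Learn. Res.*, 2024.

[14] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[15] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[16] M. Li, T. Tsuchiya, and K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328.

[17] T. Lin, Z. Zheng, and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.

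[18] L. Marrinan, U. V. Shanbhag, and F. Yousefian. Zeroth-order gradient and quasi-Newton methods for nonsmooth nonconvex stochastic optimization. arXiv:2401.08665.

[19] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions.* Springer, 1985.

[20] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: consequences for optimization and adversarial robustness. arXiv:2611.08775.

[21] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[22] Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT, 2017.
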